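# THE TOTAL REVISION NEEDED BY COMPATIBLE LEARNERS TO IDENTIFY CLASSES OF FINITE VC DIMENSION FROM TEXT PRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A learner in Gold's model [1] reads examples from an unknown language and proposes one grammar after another. It succeeds if its proposals settle on a correct grammar. Angluin [4] determined when this is possible from text, that is, from positive examples alone. Success says nothing about the way there: each proposal may overturn most verdicts of the previous one.

Wharton [2] defined metrics on languages by giving each string a weight. Hai and Minh [3] used them to obtain conditions for identification from text by two algorithms, both of which always propose a grammar compatible with the sample. They also showed that convergence of languages does not depend on the weights.

The same metrics measure how far the proposals travel. We call this distance the *total revision*. The classical measure counts changes of mind regardless of their size. A randomized learner facing $N$ hypotheses that are refuted one after another needs about $\ln N$ changes [5], [6]. In a class of Vapnik–Chervonenkis (VC) dimension $v$, this argument keeps a learner compatible with $O(v\log n)$ expected changes of verdict on each of $n$ given strings. It does not make the learner converge on a text. An overgeneral proposal is never refuted, and leaving it voluntarily exposes the learner to new refutations.

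Our purpose is to determine the price of this convergence. For weights $w$ put
$$H(w)=\sum_x w(x)\log\log\frac{4}{w(x)}.$$
Consider the enumerable classes of decidable grammars that have VC dimension at most $v$, have decidable compatibility with finite samples, and are identifiable from text. Learners are randomized, always propose a compatible grammar of the class, and read a text fixed in advance. We prove:

- Every such class is identified by an algorithm with expected total revision $O(vH(w))$ on every text, provided $H(w)$ is finite.
- If $v\ge17$ and $H(w)$ exceeds a constant multiple of $\log v$, some such class forces expected total revision $\Omega(vH(w))$.

Thus for $v\ge17$ and $n$ large compared with $v$, the optimal worst-case number of changes of verdict, averaged over $n$ given strings, is $\Theta(v\log\log n)$. With negative examples, or without the demand for convergence, $O(v)$ suffices for all weights. We know of no earlier bounds on total revision for identification from text.

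Several ideas are borrowed. Selection by a random linear score is the perturbed leader method [7]. The potential in Lemma 3.2 is the one used for the Steiner point of nested convex bodies in [8], which is the closest earlier work on movement that we know. A related count of Pareto optima appears in [9]. Counting surviving candidates on a logarithmic scale is the halving argument of [5].

Section 2 describes the model. Section 3 analyses a random selection rule. In section 4 we build potentials that tell the learner where to apply it. Section 5 gives the inference algorithm and the upper bound, and section 6 gives the lower bound.

## 2. A MODEL FOR IDENTIFICATION WITH BOUNDED REVISION

Let $T$ be a finite alphabet. We write $\log$ for the binary logarithm. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 2.1:** A system of *weights* is a computable function $w$ from $T^+$ to the nonnegative rationals with sum $1$. Put $\|A\|=\sum_{x\in A}w(x)$ and $d(A,B)=\|A\oplus B\|$, where $\oplus$ is symmetric difference.

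Unlike [3], we allow zero weights, so that attention can be confined to finitely many strings. Such strings are omitted from $H(w)$. Note that $1\le H(w)\le\infty$.

**Definition 2.2:** A class $\Gamma$ of grammars is *acceptable* if it is effectively enumerable and membership is uniformly decidable. Its languages, assumed nonempty, form the class $\mathcal L$. It has *decidable compatibility* if, for finite sets $P,Q$, one can decide whether some $L\in\mathcal L$ contains $P$ and is disjoint from $Q$.

**Definition 2.3:** The *trace* of $L$ on $K$ is $L\cap K$. A finite set $K$ is *shattered* if all its subsets are traces of members of $\mathcal L$. The *VC dimension* is the largest size of a shattered set.

**Definition 2.4:** A *text presentation* of $L$ lists exactly the strings of $L$, with repetitions allowed. An *information presentation* lists all strings, each marked according to its membership in $L$. We write $S_t$ for the set of positive examples seen by time $t$, and $\Sigma_t$ for the class of languages in $\mathcal L$ that agree with the first $t$ examples.

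**Definition 2.5:** A *learner* chooses a grammar $A_t\in\Gamma$ as a measurable function of the first $t$ examples and an infinite sequence of coin tosses. The presentation is fixed before the coins are tossed. We use the same symbol for a grammar and its language. The learner

(i) is an *algorithm* if a machine computes each $A_t$, halting with probability one;

(ii) is *compatible* if $A_t\in\Sigma_t$ for all $t$ with probability one;

(iii) *identifies* $\Gamma$ if, on every presentation of every $L\in\mathcal L$, with probability one $A_t$ is eventually a fixed grammar for $L$.

The class is *identifiable* if some deterministic algorithm identifies it.

**Definition 2.6:** The *total revision* of a learner on a presentation is $\sum_{t\ge1}d(A_t,A_{t+1})$.

Compatibility is essential to the question. A learner allowed to keep refuted grammars could postpone every move until its next conjecture is very close to the sample.

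Until the end of section 5, $\Gamma$ is acceptable, has decidable compatibility, and has VC dimension at most $v$, where $v\ge1$. We compute finite sets $K_0\subseteq K_1\subseteq\cdots$ of strings of positive weight such that
$$\|T^+-K_k\|\le4^{-k}.$$

**Lemma 2.1:** Suppose that $\Gamma$ is identifiable from a given kind of presentation. Suppose that a compatible algorithm outputs grammars $B_t$ with $d(B_t,L)\to0$ almost surely on every such presentation of every $L\in\mathcal L$. Then a compatible algorithm identifies $\Gamma$ with total revision larger by at most $1$.

*Proof:* Run a deterministic identifying algorithm alongside. Let $E_m$ be its output during the $m$-th maximal interval on which that output is constant. At the first time $s$ in this interval when $E_m$ is compatible and agrees with $B_s$ on $K_m$, adopt $E_m$. Keep it until it is refuted or the interval ends. At all other times output $B_t$.

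Holding $B_s$ throughout each period of adoption would not increase the total revision, by the triangle inequality. Holding $E_m$ instead adds at most $2\cdot4^{-m}$, and these amounts sum to less than $1$.

The last $E_m$ generates $L$. Since $K_m$ is finite and its weights are positive, $B_t$ eventually agrees with $L$ on $K_m$. So this grammar is adopted and kept forever. ∎

## 3. SELECTION BY RANDOM WEIGHTS

**Definition 3.1:** Let $g_x$, $x\in T^+$, be independent standard normal variables, and put $g(A)=\sum_{x\in A}\sqrt{w(x)}\,g_x$. The *width* of a nonempty countable family $\mathcal F$ is
$$W(\mathcal F)=\mathbb E\sup_{A\in\mathcal F}g(A).$$

We have $\mathbb E(g(A)-g(B))^2=d(A,B)$. By Jensen's inequality, passing to traces on a fixed set does not increase the width.

We use Haussler's theorem [10]: under any probability measure, a family of VC dimension at most $v$ whose pairwise distances exceed $\varepsilon\in(0,1]$ has at most $e(v+1)(2e/\varepsilon)^v$ members. The next lemma is standard.

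**Lemma 3.1:** Suppose that all members of $\mathcal F$ have weight at most $r$.

(i) If $\mathcal F$ has VC dimension at most $v$ and its members lie in a set of weight at most $R$, where $R\ge r$, then $W(\mathcal F)^2\le Cvr\log(2R/r)$.

(ii) If $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_q$, then $W(\mathcal F)\le\max_iW(\mathcal F_i)+\sqrt{2r\ln q}$.

*Proof:* Dudley's inequality [11] states that $W\le C\int_0^\infty\sqrt{\ln N(s)}\,ds$, where $N(s)$ is the covering number at radius $s$ in the metric $\sqrt d$. Haussler's theorem bounds this by $C\int_0^{\sqrt{2r}}\sqrt{v\ln(4R/s^2)}\,ds$, which gives (i).

By Gaussian concentration [12], the centred supremum $Y_i$ over $\mathcal F_i$ satisfies $\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2r/2}$. Hence $\mathbb E\max_iY_i\le\sqrt{2r\ln q}$, which gives (ii). ∎

In particular, $W(\mathcal L)^2\le Cv$.

**Lemma 3.2:** Let $X_0\supseteq\dots\supseteq X_\tau$ be nonempty finite subsets of $\mathbb R^n$. Let $g$ be a standard normal vector, and let $a_t$ be the almost surely unique maximizer of $\langle g,\cdot\rangle$ on $X_t$. With $W=\mathbb E\langle g,a_0\rangle$,
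$$\sum_{t<\tau}\mathbb E|a_t-a_{t+1}|^2\le9W^2.$$

*Proof:* By translating and appending one more set, we may assume $X_\tau=\{0\}$. Put $h_t(g)=\max_{x\in X_t}\langle g,x\rangle$ and $u_t=h_t-h_{t+1}\ge0$. These functions are Lipschitz, and $\nabla h_t=a_t$ almost everywhere.

The function $F=\beta^{-1}\ln\sum_{x\in X_t}e^{\beta\langle g,x\rangle}$ is smooth and convex, with bounded first and second derivatives. Gaussian integration by parts gives
$$\mathbb E\langle\nabla F,\nabla u_t\rangle=\mathbb E[u_t\langle g,\nabla F\rangle]-\mathbb E[u_t\Delta F]\le\mathbb E[u_t\langle g,\nabla F\rangle].$$
As $\beta\to\infty$, $\nabla F$ tends boundedly to $a_t$ almost everywhere. Hence
$$\mathbb E\langle a_t,a_t-a_{t+1}\rangle\le\mathbb E[u_th_t]\le\mathbb E[u_th_0].$$
Now $|a_t-a_{t+1}|^2=2\langle a_t,a_t-a_{t+1}\rangle-|a_t|^2+|a_{t+1}|^2$ and $\sum_tu_t=h_0$. So the sum in the lemma is at most $2\mathbb Eh_0^2-\mathbb E|a_0|^2$.

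The Gaussian Poincaré inequality $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ [12] bounds this by $2W^2+\mathbb E|a_0|^2$. Finally, every $x\in X_0$ satisfies $W\ge\mathbb E\max(0,\langle g,x\rangle)=|x|/\sqrt{2\pi}$. The sum is therefore at most $(2+2\pi)W^2$. ∎

**Algorithm 3.1:** At time $t$, given a nonempty class $\mathcal F_t\subseteq\mathcal L$:

(i) Among the traces of $\mathcal F_t$ on $K_t$, find the trace $P_t$ with the largest value $g(P_t)$.

(ii) Output the first grammar $B_t$ whose language belongs to $\mathcal F_t$ and has this trace.

The same variables $g_x$ are used at all times. In our applications $\mathcal F_t$ is specified by the sample and by a list of permitted traces on a finite set. Its traces can therefore be listed, using decidable compatibility. Each $g_x$ can be generated from coin tosses to any precision, and distinct traces almost surely have distinct values. So the algorithm halts with probability one.

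**Lemma 3.3:** If $\mathcal F_s\supseteq\dots\supseteq\mathcal F_\tau$ are nonempty and do not depend on $g$, then
$$\mathbb E\sum_{s\le t<\tau}d(B_t,B_{t+1})\le C\big(W(\mathcal F_s)^2+v4^{-s}\big).$$

*Proof:* Let $\mathcal X_t$ consist of all unions $P\cup P'_{t+1}\cup\dots\cup P'_\tau$. Here $P$ is a trace of $\mathcal F_t$ on $K_t$, and each $P'_i$ is an arbitrary trace of $\mathcal L$ on $K_i-K_{i-1}$. Then $\mathcal X_{t+1}\subseteq\mathcal X_t$. By Lemma 3.1(i),
$$W(\mathcal X_s)\le W(\mathcal F_s)+\sum_{i>s}C\sqrt{v4^{1-i}}\le W(\mathcal F_s)+C\sqrt v\,2^{-s}.$$

Represent a set $A\subseteq K_\tau$ by the vector $(\sqrt{w(x)}\,1_A(x))_{x\in K_\tau}$. Squared Euclidean distance then equals $d$, so Lemma 3.2 applies to the maximizers of $g$ on the families $\mathcal X_t$. The maximizer on $\mathcal X_t$ has trace $P_t$ on $K_t$, and is thus within $4^{-t}$ of $B_t$. The triangle inequality finishes the proof. ∎

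**Theorem 3.1:** Let $\Gamma$ be acceptable, with decidable compatibility and VC dimension at most $v$. For any weights, a compatible algorithm identifies $\Gamma$ from information presentations with expected total revision at most $Cv$. On texts, the same bound is achieved by a compatible algorithm that need not identify $\Gamma$.

*Proof:* Apply Algorithm 3.1 and Lemma 3.3 with $\mathcal F_t=\Sigma_t$. On an information presentation, compatible proposals are eventually right about each string, so $d(B_t,L)\to0$. Choosing the first compatible grammar identifies $\Gamma$ from such presentations [1], and Lemma 2.1 applies. ∎

## 4. A SEQUENCE OF POTENTIALS ON LANGUAGES

To converge on a text, the learner must choose among languages close to the sample. Those within distance $r$ may have squared width of order $vr\log(1/r)$. We reduce the logarithm to a double logarithm by preferring languages that lie almost inside many slightly larger members of the class. If the text forces another choice, many of those larger members are lost, and this loss pays for the extra revision.

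**Definition 4.1:** For $k\ge0$ put
$$\ell_k=\lfloor\log(k+4)\rfloor,\quad\rho_k=v\ell_k2^{-k},\quad R_k=(k+2)^32^{-k},\quad h_k=v(2k+6).$$
The *level* of a string of positive weight is $k(x)=\lceil\log(1/w(x))\rceil$. Put $\|A\|^*=\sum w(x)\ell_{k(x)}$, summed over the strings of $A$ of positive weight.

Since $2\le\ell_k\le\ell_{k+1}\le\ell_k+1$, we have $\rho_{k+1}<\rho_k\le2\rho_{k+1}$. Also $\sum_k\rho_k\le Cv$ and $\|T^+\|^*\le3H(w)$. By Haussler's theorem, a family of VC dimension at most $v$ with pairwise distances above $4^{-k}$ has fewer than $2^{h_k}$ members.

**Definition 4.2:** Compute a maximal family $\mathcal N_k$ of traces of $\mathcal L$ on $K_k$ with pairwise distances above $4^{-k}$. For $A\subseteq T^+$ put $a_k(A)=\lfloor\|A\cap K_k\|/R_k\rfloor$. The *containers* of $A$ form the family
$$\mathcal Q_k(A)=\{Q\in\mathcal N_k:\ \|(A\cap K_k)-Q\|\le4^{-k},\ \ \|Q\|\le(a_k(A)+2)R_k\}.$$
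Put
$$b_k(A)=\lceil\log(1+|\mathcal Q_k(A)|)\rceil,\qquad\varphi_k(A)=2h_ka_k(A)+h_k-b_k(A).$$
The *$j$-th potential* is
$$f_j(A)=v\|A\cap K_j\|^*+\sum_{k=0}^j2^{-k}\varphi_k(A).$$

Thus $f_j(A)$ is a rational number computable from $A\cap K_j$. Every $L\in\mathcal L$ has a container, namely any member of $\mathcal N_k$ within $4^{-k}$ of $L\cap K_k$.

**Lemma 4.1:** Each $\varphi_k$ and each $f_j$ is nondecreasing under inclusion, and
$$0\le f_j\le f_{j+1}\le CvH(w).$$
If $A\subseteq B$ and $\varphi_k(B)-\varphi_k(A)<h_k$, then $a_k(A)=a_k(B)$ and $\mathcal Q_k(B)\subseteq\mathcal Q_k(A)$.

*Proof:* We have $0\le b_k\le h_k$. Let $A\subseteq B$. If $a_k(B)>a_k(A)$, then $\varphi_k$ grows by at least $h_k$. Otherwise $\mathcal Q_k(B)\subseteq\mathcal Q_k(A)$, so $b_k$ does not grow.

Finally, $a_k\le1/R_k$ gives $0\le2^{-k}\varphi_k\le2h_k(k+2)^{-3}+h_k2^{-k}$. These bounds sum to at most $Cv$. ∎

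**Lemma 4.2:** Let $S\subseteq T^+$ and $\delta\ge0$, and suppose that
$$\mathcal B=\{L\in\mathcal L:\ L\supseteq S,\ f_j(L)\le f_j(S)+2\delta\}$$
is nonempty. Put $\varepsilon=4\delta+\rho_j$. Then $\|L-S\|\le\varepsilon$ for every $L\in\mathcal B$, and $W(\mathcal B)^2\le C\varepsilon$.

*Proof:* If $2\delta>\rho_0=2v$, use $\|L-S\|\le1$ and $W(\mathcal L)^2\le Cv$. Otherwise let $k\le j$ be the largest index with $\rho_k\ge2\delta$. Either $k=j$ or $\rho_k\le2\rho_{k+1}<4\delta$, so $\rho_k\le\varepsilon$.

Let $L\in\mathcal B$. All terms of $f_j$ are monotone, so each grows by at most $\rho_k$ from $S$ to $L$.

Consider the first term, and put $D=(L-S)\cap K_j$. Then $v\|D\|^*\le\rho_k$. A string of level $i<k$ would alone contribute at least $\rho_i>\rho_k$. So all levels in $D$ are at least $k$, and $\|D\|\le\|D\|^*/\ell_k\le2^{-k}$. Adding the weight outside $K_j$,
$$\|L-S\|\le2^{1-k}\le\rho_k.\tag{1}$$
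This proves the first assertion.

Next, $\varphi_k(L)-\varphi_k(S)\le v\ell_k<h_k$. Lemma 4.1 gives $\mathcal Q_k(L)\subseteq\mathcal Q_k(S)$ and $b_k(S)-b_k(L)\le v\ell_k$. As $\mathcal Q_k(L)$ is nonempty,
$$|\mathcal Q_k(L)|\ge2^{b_k(L)-1}\ge2^{-v\ell_k-1}|\mathcal Q_k(S)|.\tag{2}$$

Choose a maximal $\mathcal B'\subseteq\mathcal B$ with pairwise distances above $4^{-k}$. It has fewer than $2^{h_k}$ members. Draw $q=h_k2^{v\ell_k+1}$ members of $\mathcal Q_k(S)$ independently and uniformly. By (2), a given member of $\mathcal B'$ has no container among them with probability at most $e^{-h_k}$. Hence some choice $Q_1,\dots,Q_q$ supplies a container for every member of $\mathcal B'$. Note that $\ln q\le Cv\ell_k$.

Each $L\in\mathcal B$ is within $4^{-k}$ of a member of $\mathcal B'$, and the weight outside $K_k$ is at most $4^{-k}$. So $\mathcal B$ is the union of the classes
$$\mathcal B^{(i)}=\{L\in\mathcal B:\ \|L-Q_i\|\le3\cdot4^{-k}\},$$
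of which we discard the empty ones. Since $Q_i$ is a container of $S$,
$$\|Q_i-S\|\le(a_k(S)+2)R_k-\big(a_k(S)R_k-4^{-k}\big)\le3R_k.$$

For $L\in\mathcal B^{(i)}$, split $L-S$ into the traces of $L$ on $Q_i-S$ and on $T^+-(Q_i\cup S)$. Both families of traces have VC dimension at most $v$. By (1) and Lemma 3.1(i), their squared widths are at most
$$Cv2^{-k}\log\big(3(k+2)^3\big)\quad\text{and}\quad Cv4^{-k}(2k+1),$$
respectively. Both quantities are at most $C\rho_k$.

Removing the common subset $S$ does not change a width. So (1) and Lemma 3.1(ii) give
$$W(\mathcal B)\le C\sqrt{\rho_k}+\sqrt{2^{2-k}\ln q}\le C\sqrt{\rho_k}.\qquad∎$$

## 5. IDENTIFICATION FROM TEXT WITH BOUNDED REVISION

**Algorithm 5.1:** Work in phases $j=1,2,\dots$. Phase $j$ starts at time $t_j$, where $t_1=1$.

(i) At time $t_j$, put $S=S_{t_j}$ and
$$\delta_j=\min_{L\in\Sigma_{t_j}}f_j(L)-f_j(S),\qquad\mathcal B_j=\{L\in\Sigma_{t_j}:\ f_j(L)\le f_j(S)+2\delta_j\}.$$

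(ii) Let $t_{j+1}$ be the first time $t>t_j$ at which
$$\mathcal B_j\cap\Sigma_t=\emptyset\quad\text{or}\quad f_j(S_t)\ge f_j(S)+\delta_j.$$

(iii) For $t_j\le t<t_{j+1}$, select $B_t$ by Algorithm 3.1 with $\mathcal F_t=\mathcal B_j\cap\Sigma_t$.

(iv) Obtain the output $A_t$ from $B_t$ as in Lemma 2.1.

Monotonicity gives $\delta_j\ge0$, so $\mathcal B_j$ contains a minimizer of $f_j$ on $\Sigma_{t_j}$. By (ii), the class in step (iii) is therefore always nonempty. All tests are decidable, because $f_j$ depends only on traces on $K_j$. The phases depend on the text but not on the coins.

**Theorem 5.1:** Let $\Gamma$ be acceptable, with decidable compatibility and VC dimension at most $v$. Suppose that $\Gamma$ is identifiable from text and that $H(w)<\infty$. Then Algorithm 5.1 is compatible and identifies $\Gamma$ from text. Its expected total revision is at most $CvH(w)$ on every text of every language of $\Gamma$.

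*Proof:* Fix a text for $L\in\mathcal L$. Every phase ends. Indeed, eventually $S_t\cap K_j=L\cap K_j$, and then $f_j(S_t)=f_j(L)\ge f_j(S_{t_j})+\delta_j$.

Put
$$\Psi(j,t)=f_j(S_t)+\min_{L'\in\Sigma_t}f_j(L').$$
By Lemma 4.1, this is nondecreasing in both arguments and lies between $0$ and $CvH(w)$.

Suppose phase $j$ ends by the first test in (ii). Then the minimum has risen from $f_j(S)+\delta_j$ to more than $f_j(S)+2\delta_j$. If it ends by the second test, the first summand has risen by at least $\delta_j$. In both cases $\Psi(j+1,t_{j+1})\ge\Psi(j,t_j)+\delta_j$. With $\varepsilon_j=4\delta_j+\rho_j$, it follows that
$$\sum_j\varepsilon_j\le CvH(w).\tag{3}$$

We have $t_j\ge j$ and $v4^{-j}\le\rho_j$. So Lemmas 3.3 and 4.2 bound the expected revision of $B_t$ inside phase $j$ by $C\varepsilon_j$.

Lemma 4.2 also gives $d(B_t,S_{t_j})\le\varepsilon_j$ throughout the phase. Passing to the next phase therefore costs at most
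$$\varepsilon_j+\|S_{t_{j+1}}-S_{t_j}\|+\varepsilon_{j+1}.$$
The middle terms sum to at most $1$. By (3), the expected total revision of $B_t$ is at most $CvH(w)$.

Finally, in phase $j$ we have $d(B_t,L)\le\varepsilon_j+\|L-S_{t_j}\|$, which tends to $0$. Lemma 2.1 completes the proof. ∎

## 6. CLASSES THAT ATTAIN THE BOUND

We let a language grow so that at least half of its strings arrive in blocks, each chosen unpredictably among many alternatives. Independent choices of this kind would normally shatter a large set. We prevent this by letting earlier choices determine which blocks compete later.

**Definition 6.1:** Let $M$ be even and $N=M^M$. A *board of order $M$* is the set of sequences $((a_1,b_1),\dots,(a_M,b_M))$ of integers with $0\le a_j<M$ and $0\le b_j<N$. It has $n_M=M^{M(M+1)}$ points. A *block of depth $j$* consists of the points with given first $j$ pairs. For $j<M$, its *sub-blocks* are indexed by the next pair $(a,b)$.

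**Algorithm 6.1:** The procedure FILL$(B,\sigma)$ takes a block $B$ of depth $j$ and an integer $0\le\sigma<M^j$. If $j=M$, it marks the single point of $B$. Otherwise, for $p=0,\dots,N-1$ in turn:

(i) Form the *pool* of the $M$ sub-blocks $(a,b)$ with $(b+\sigma a)\bmod N=p$. There is one for each $a$.

(ii) Play a *round*: receive a choice $i\in\{M/2,\dots,M-1\}$ and mark the whole sub-block of the pool with $a=i$.

(iii) Call FILL$(B',\sigma M+i)$ on the other sub-blocks $B'$ of the pool, in increasing order of $a$.

We start on the whole board with $\sigma=0$. A *state* is the marked set just after a round, the empty set, or the whole board. The sequence of depths at which rounds occur does not depend on the choices.

**Lemma 6.1:** In every execution, at least $n_M/2$ points are marked in rounds. The family of all states of all executions has VC dimension at most $13$.

*Proof:* At each depth, a fraction $1/M$ of the remaining points is marked in rounds. The total fraction is $1-(1-1/M)^M\ge1/2$.

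For a sequence $\mathbf i=(i_1,\dots,i_M)$ of choices, order the board as follows. Suppose two points first differ in their $j$-th pairs. Let $\sigma$ have base-$M$ digits $i_1,\dots,i_{j-1}$. The point with the smaller key $(b_j+\sigma a_j)\bmod N$ comes first. If the keys are equal, a point with $a_j=i_j$ comes first; failing that, the one with smaller $a_j$.

Every state is an initial segment of one of these linear orders. To see this, let $\mathbf i$ begin with the choices made in the pools currently being filled.

Fix two points that first differ in their $j$-th pairs, and let $\mathbf i$ increase lexicographically. Then $\sigma$ is nondecreasing. Since $\sigma a_j<N$, each key wraps around at most once. So the difference of the keys is affine in $\sigma$ on each of at most three intervals.

This difference vanishes for at most one $\sigma$. Indeed, it never vanishes if $a_j=a'_j$. Otherwise two solutions would make $(\sigma-\sigma')(a_j-a'_j)$ a nonzero multiple of $N$ with absolute value below $N$.

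Away from this exceptional $\sigma$, the order of the two points is constant on each of at most six intervals. At the exceptional $\sigma$, it is the same for all values of $i_j$ but at most one, which adds at most three intervals. So the two points exchange places at most eight times.

Consequently $m$ points are ordered in at most $1+8\binom m2\le4m^2$ ways, and carry at most $4m^2(m+1)$ traces of states. For $m=14$ this is less than $2^{14}$. ∎

**Theorem 6.1:** There are absolute constants $c,C_1>0$ with the following property. Let $v\ge17$ and $H(w)\ge C_1\log v$. Then there is an acceptable class of finite languages which has decidable compatibility, has VC dimension at most $v$, and is identifiable from text. For every compatible learner that identifies this class from text, computable or not, the supremum over texts of the expected total revision is at least $cvH(w)$. The supremum is infinite if $H(w)=\infty$.

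*Proof:* Put $u=\lfloor(v-4)/13\rfloor$. Then $u\ge1$ and $u\ge v/29$.

*Placing the boards.* Let $I_k$ be the finite, computable set of strings of level $k$. Call $k$ *rich* if $k\ge2^{52}u^8$ and $|I_k|\ge2^{k/2}$.

We have $H(w)\le\sum_k\|I_k\|\log(k+2)$. Levels below $2^{52}u^8$ contribute at most $C\log v$. Levels with $|I_k|<2^{k/2}$ have weight at most $2^{1-k/2}$ and together contribute at most $C$. So if $C_1$ is large enough,
$$\sum_{k\text{ rich}}\|I_k\|\log(k+2)\ge H(w)/2.\tag{4}$$

For rich $k$, let $M$ be the largest power of two not exceeding $k^{1/4}$. Then $M\ge2^{12}u^2$, and
$$\log(un_M)\le M^3\le k/2-2,$$
so $un_M\le|I_k|/4$. A *group* consists of $u$ disjoint boards of order $M$. Place $\lfloor|I_k|/(2un_M)\rfloor$ disjoint groups in $I_k$. They occupy between a quarter and a half of it. Infinitely many strings lie on no board.

Fill the groups one after another, by increasing level. The $u$ boards of a group are filled in parallel, so a round now receives a vector of $u$ choices. Restrict these vectors to a fixed maximal set in which any two differ in at least $u/2$ places. A vector agrees in more than $u/2$ places with at most $2^u(M/2)^{u/2}$ vectors. Hence the size $m$ of this set satisfies
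$$(M/8)^{u/2}\le m\le M^u.\tag{5}$$

*The class.* The finite sequences $\pi$ of choices for successive rounds form a tree. Let $P_\pi$ be the set marked just after the last round of $\pi$; at the root it is empty.

From the strings on no board, take a string $x_0$ and then distinct *tags* $z_\pi$ for the nodes other than the root. Assign these strings in their natural order to the nodes in breadth-first order. Define
$$L_\pi=P_\pi\cup\{x_0\}\cup\{z_{\pi'}:\ \pi'\text{ is a sibling of a nonempty prefix of }\pi\},$$
where a node is not its own sibling. These languages increase along branches. The tag of a node belongs to exactly those $L_\pi$ for which $\pi$ lies in the subtree of one of its siblings.

The class is acceptable. If the tree is finite, compatibility is decidable. If it is infinite, then for each string we can compute a depth beyond which its membership is constant along branches, so a finite search decides compatibility.

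The languages containing $L_\pi$ are those in the subtree of $\pi$. Choosing the first compatible node in breadth-first order therefore identifies the class from text.

To bound the VC dimension, fix a position $1,\dots,u$ and consider the boards in that position in all groups. They are filled in succession, so a shattered set meets at most one of them. By Lemma 6.1 it has at most $13$ points there.

In the lexicographic order of the nodes, the languages containing a given tag form at most two intervals. So five tags carry at most $21$ traces, and a shattered set contains at most four tags. The VC dimension is at most $13u+4\le v$.

*The text.* Fix a compatible learner that identifies the class. We build a random text, independently of its coins. Suppose we have reached a node $\pi$, having presented only strings of $L_\pi$.

First present the strings of $L_\pi$ cyclically, until a time at which the learner outputs $L_\pi$ with probability at least $1/2$. Such a time exists, because continuing forever would give a text for $L_\pi$.

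Then present the tags of the $m$ children of $\pi$ in uniformly random order, omitting the last. Move to the child whose tag was omitted. Its language contains everything presented so far.

*The cost of one round.* Suppose the round belongs to level $k$ and its sub-blocks have $s$ points each. The $u$ pools of this round are disjoint from $L_\pi$.

Call a language in the subtree of a child of $\pi$ *deep* if it contains all sub-blocks with $a<M/2$ in these pools. The boards advance in parallel, and step (iii) fills those sub-blocks first. So a language that is not deep meets the sub-blocks with $a\ge M/2$ in exactly the $u$ sub-blocks chosen by its child. Therefore:

- a deep language has distance at least $2^{-k}usM/2$ from $L_\pi$;
- two languages that are not deep and belong to different children have distance at least $2^{-k}us$.

Once the first tag has been presented, every proposal belongs to the subtree of a surviving child. Let $J$ count the later tags that eliminate the child of the current proposal.

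When $r$ children survive, this happens with conditional probability $1/r$, given the past and all the learner's coins. So $J$ is a sum of independent indicators with probabilities $1/r$, for $2\le r\le m-1$. It is also independent of the event that the learner output $L_\pi$ just before the tags. On that event, the revision during the tags is at least
$$2^{-k}us\min(J,M/2).$$

Put $\mu=\mathbb EJ$, so that $\ln m-1\le\mu\le\ln m$. From (5) and $M\ge2^{12}u^2$ we get $\mu\ge(u/4)\ln M$ and $1+\mu\le M$. Since $\min(J,M/2)\ge J-J^2/(2M)$ and $\mathbb EJ^2\le\mu+\mu^2$,
$$\mathbb E\min(J,M/2)\ge\mu/2.$$
The expected cost of the round is therefore at least $2^{-k}u^2s\ln M/16$.

*Summation.* Different rounds occupy disjoint periods of time, so their costs add. By Lemma 6.1, the values of $s$ for one group sum to at least $n_M/2$. A group has $un_M$ strings, and the groups occupy at least a quarter of $I_k$. Hence level $k$ costs at least
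$$2^{-k}|I_k|\,u\ln M/128\ \ge\ cv\|I_k\|\log(k+2).$$

Stop after any finite number of rich levels, and complete the presentation to a text for the language reached. By averaging, some fixed text has expected revision at least the sum of the costs of those levels. Now (4) proves the theorem. ∎

For $v=17$ these classes have uniformly bounded width, while their cost is unbounded as $H(w)$ grows. So width, which suffices to bound the cost of staying compatible, does not bound the cost of identification from text.

**Corollary 6.1:** Consider acceptable classes that have decidable compatibility and are identifiable from text, and compatible learners that identify them from text.

(i) Every such class of finite VC dimension has a learner with expected total revision bounded over all targets and texts if and only if $H(w)<\infty$.

(ii) Let $v\ge17$ and $\log n\ge v^{C_1}$, and fix $n$ strings. For the worst such class of VC dimension at most $v$, the optimal worst-case expected number of changes of verdict, summed over these strings, is $\Theta(vn\log\log n)$.

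*Proof:* Part (i) follows from Theorems 5.1 and 6.1. For (ii), give each of the $n$ strings weight $1/n$, so that $H(w)=\log\log4n$. ∎

Randomization cannot be removed from the upper bound.

**Theorem 6.2:** Let $2\le v\le n$, and let $n$ strings have weight $1/n$ each. For some finite class of VC dimension at most $v$, every deterministic compatible learner has total revision at least $\frac2n\big(\binom n{v-1}-1\big)$ on some text.

*Proof:* Let $P$ range over the subsets of size $v-1$ of these strings. Take further distinct strings $x_0$ and $z_P$, and put $L_P=P\cup\{x_0\}\cup\{z_Q:Q\ne P\}$. A shattered set has at most $v-1$ weighted strings and one tag.

Present $x_0$. Then, while more than one language remains, present the tag $z_P$ of the learner's current proposal $L_P$. Continue with a text for the survivor. The learner visits every language, and each move costs at least $2/n$. ∎

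## 7. CONCLUSION

All positive weights define the same convergence of languages, but they give different costs of reaching the limit. For compatible randomized learners on identifiable acceptable classes with decidable compatibility and VC dimension at most $v$, the worst-case cost from text is of order $vH(w)$ in the range of Theorem 6.1. The factor $H(w)$ disappears if negative examples are supplied or convergence is not required.

The lower bound is proved only for $v\ge17$ and $H(w)\ge C_1\log v$. We have not determined the optimal cost outside this range or for each individual class, and we make no claim about running time.

## Summary

We study the total weighted distance travelled by a randomized learner that always proposes a compatible grammar of its class, on a presentation fixed in advance. Let an acceptable class have decidable compatibility and VC dimension at most $v$, and be identifiable from text. If $H(w)=\sum_xw(x)\log\log(4/w(x))$ is finite, an algorithm identifies the class from text with expected total revision $O(vH(w))$. A matching worst-case lower bound holds for $v\ge17$ and $H(w)$ at least a constant multiple of $\log v$. For $v\ge17$ and sufficiently large $n$, the optimal worst-case cost is therefore $\Theta(v\log\log n)$ changes of verdict, averaged over $n$ given strings. With negative examples $O(v)$ suffices.
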